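# Learning the internal model in the loop: The optimal gain of a data-driven Youla–Kučera parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Youla–Kučera parameterization lets a learning agent choose any stable operator $Q$, provided the internal model is exact. A Hankel model built from noisy data is not exact, and some stable $Q$ then destabilizes the plant. We show that the guarantee is restored by appending closed-loop data to the Hankel matrix and refitting by constrained least squares. Every $Q$ of finite gain yields a loop of finite $\ell_2$ gain, under arbitrary noise and without excitation.

Our main result determines the size of this gain. For one input and $L$ unknown impulse response coefficients, it grows with the gain $\gamma$ of $Q$ like $\gamma^{(1+o(1))\log L/\log\log L}$. No deterministic internal model improves the leading term of this exponent. For $m\ge2$ inputs the optimal exponent is of order $m\log L$. The single-input law also gives the optimal gain in minimax adaptive control of a possibly unstable autoregressive plant, and the least-squares self-tuning regulator attains it.

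## 1. Introduction

An agent that learns a controller on a physical process should be unable to destabilize it. Lawrence et al. [1] pursue this goal for reinforcement learning (RL) through the Youla–Kučera (YK) parameterization [3]. The controller contains a model $\hat P$ of a stable plant $P$ and applies $u=Q(r-y+\hat Pu)$, where the agent may choose any stable $Q$. Their model is a Hankel matrix of recorded data. They prove that the construction is exact for noise-free data, and they bound the spectral radius of the model when the data are noisy.

A stable model does not ensure a stable loop. For a scalar plant, write $\Delta=P-\hat P$ as a function of the delay $\zeta$, so that $\Delta(0)=0$. If $\Delta\not\equiv0$, the open mapping theorem shows that $1+k\Delta$ has a zero in the unit disc for all large $k$. The stable parameter $Q=k$ is then destabilizing, however small the model error.

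A natural remedy is to keep learning the model inside the loop. The difficulty is the transient: $Q$ may amplify each prediction error by its gain $\gamma$ and feed it back. A regression with $d$ unknowns can be surprised $d$ times in succession, which suggests an amplification of $\gamma^d$. We show that time invariance makes the amplification far smaller.

### 1.1. Contributions

1. **Stability for every stable parameter.** The updated Hankel model gives finite closed-loop gain for every finite-gain $Q$, including nonlinear and time-varying ones. The gain is quasi-polynomial in the depth $L$ (Theorem 2 and Corollary 3).
2. **Optimality.** The exponent of $\gamma$ is asymptotic to $\log L/\log\log L$ for one input and of order $m\log L$ for $m\ge2$ inputs. Matching lower bounds hold for all deterministic internal models (Theorem 6).
3. **Minimax adaptive control.** For autoregressive plants of order $n$ with coefficient norm at most $R$, the best gain achievable by any deterministic feedback law is $R^{(1+o(1))\log n/\log\log n}$ for large $R$ (Theorem 7).

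The upper bounds rest on one deterministic result about Hankel matrices, Theorem 1.

### 1.2. Related work

Noisy Hankel models are analyzed in open loop in [1, 2]. Nonlinear YK parameterizations for learning, such as [4, 5], start from a model of the plant.

Stability of adaptive loops without excitation is classical [6], and adaptive internal model control is studied in [7]. Miller [8] and Miller and Shahab [9] obtain finite noise gains with a projection algorithm. The qualitative idea that adaptation restores stability belongs to this literature. Our contribution is the optimal size of the gain.

Finite-gain adaptive control goes back to Cusumano and Poolla [10]. Minimax formulations have been studied for first-order plants [11, 12] and for finite model sets [13]. Chen and Hazan [14] prove a lower bound that is exponential in the dimension. Closest to our results, Chen, Ghai, Hazan and Megretski [15] obtain gain $(Rd)^{O(d)}$ for fully actuated $d$-dimensional plants by injecting large probing signals. They analyze least squares for $d=1$. We cannot design probing signals, because $Q$ chooses the input.

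Several ingredients are borrowed. The log-determinant bound for least squares is standard [16, 17]. The counting step in Section 3.2 resembles eluder-dimension arguments [18]. The shift structure used in Appendix A underlies fast least-squares algorithms [19]. One lower bound uses a weighted Rudin–Shapiro recursion [20].

### 1.3. Notation

We write $|x|$ for the Euclidean norm, $\|M\|$ for the spectral norm and $\|M\|_F$ for the Frobenius norm. Signals vanish at negative times and are identified with power series in $\zeta$. We set $\|x\|_t^2=\sum_{s\le t}|x_s|^2$. The $H_\infty$ norm is $\|\cdot\|_\infty$. The letter $C$ denotes absolute constants.

## 2. Background

We consider systems of the form

$$y_t=\Theta\phi_t+v_t,\qquad \phi_t=(z_{t-1},\dots,z_{t-L})\in\mathbb R^{qL},\tag{1}$$

where $z$ is a measured signal with $q$ channels and $v$ is arbitrary. A strictly proper plant $y=Pu+w$ with $m$ inputs, $p$ outputs and noise $w$ takes this form in two cases.

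- **(F)** The impulse response has length at most $L$. Take $z=u$, $q=m$ and $v=w$.
- **(G)** The order of $P$ is at most $L$. Let $a(\zeta)=\det(I-\zeta A_P)$, where $A_P$ is the state matrix of a minimal realization. Then $ay=(aP)u+aw$ is (1) with $z=(u,y)$, $q=m+p$ and $v=aw$.

**Assumption 1.** The depth $L$ is known.

**Assumption 2.** The matrix $\Theta$ lies in a known compact set $\mathcal C$ of diameter at most $2R$ in the spectral norm.

### 2.1. An updated Hankel matrix as an internal model

Up to the order of its rows, $H_t=[\phi_0\ \cdots\ \phi_{t-1}]$ is a block Hankel matrix of depth $L$. The predictor of [1] takes a minimum-norm solution of $H\alpha=\phi$ and applies the shifted outputs to $\alpha$. This is a least-squares prediction. We use its constrained version,

$$\hat\Theta_t\in\operatorname*{arg\,min}_{X\in\mathcal C}\sum_{s<t}|y_s-X\phi_s|^2,\qquad e_t=y_t-\hat\Theta_t\phi_t,\tag{2}$$

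with ties broken by any fixed measurable rule. The minimizer fits at least as well as $\Theta$. Hence, whenever $\|v\|_{t-1}\le W$,

$$\|\hat\Theta_t-\Theta\|\le2R,\qquad \|(\hat\Theta_t-\Theta)H_t\|\le2W.\tag{3}$$

Our gain bounds use no other property of the estimator.

### 2.2. Realization of the Youla–Kučera parameterization

A causal operator $Q$ has *gain at most $\gamma$* if

$$\|Q(r,e)\|_t\le\gamma\,(\|r\|_t+\|e\|_t)\quad\text{for all }r,e,t.$$

> **Algorithm 1: Stabilizing controller with an updated Hankel model**
>
> **Input:** depth $L$, set $\mathcal C$, parameter $Q$.
>
> At each time $t$:
> 1. Compute $\hat\Theta_t$ from (2).
> 2. Measure $y_t$ and form the residual $e_t$.
> 3. Apply $u_t=Q(r,e)_t$.
> 4. Append $(\phi_t,y_t)$ to the data.

If the model is exact and $P$ is stable, then $e=a(y-Pu)$, with $a=1$ in case (F). The choice $Q(r,e)=Q_0(r-a^{-1}e)$ then gives the classical YK controller with parameter $Q_0$.

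## 3. On the growth of Hankel prediction errors

### 3.1. A data-driven growth bound

For any signal $z$ with $q$ channels, define

$$S_t^2=1+\sum_{s<t}|z_s|^2,\qquad V_t=I+\sum_{s\le t}\phi_s\phi_s^\top,\qquad x_t=(\delta_t,\phi_t).$$

Here $\delta_0,\delta_1,\dots$ are orthonormal vectors in separate coordinates. Let $h_t$ be the distance from $x_t$ to the span of $x_0,\dots,x_{t-1}$. Standard identities give

$$h_t^2=1+\min_\alpha\big(|\alpha|^2+|\phi_t-H_t\alpha|^2\big)=1+\phi_t^\top V_{t-1}^{-1}\phi_t=\frac{\det V_t}{\det V_{t-1}}.\tag{4}$$

Thus $h_t$ measures how poorly the recorded columns explain the current window. The next result concerns signals that grow only in proportion to this quantity.

**Theorem 1.** *There are numbers $\kappa_q(L)\ge1$ with*

$$\kappa_q(L)\le Cq\log(2L),\qquad \kappa_1(L)\le(1+o(1))\frac{\log L}{\log\log L}\quad(L\to\infty),$$

*for which the following holds. If $G\ge1$ and*

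$$S_{t+1}\le G\max_{s\le t}h_s\qquad(0\le t<T),\tag{5}$$

*then $S_T\le(3G)^{\kappa_q(L)}$.*

We prove the first estimate now and the second in Appendix A.

### 3.2. Exploiting the Hankel structure

A linear combination of Hankel columns is a window of a filtered signal. Therefore

$$h_t^2=\min_f\Big(|f|^2+\sum_{k=1}^L|(fz)_{t-k}|^2\Big),$$

where $f$ ranges over scalar polynomials with $f(0)=1$, and $|f|$ is the norm of the coefficient vector.

For $0<\rho\le1$, define $h_t(\rho)$ in the same way as $h_t$, using the vectors

$$x_t(\rho)=(\delta_t,\ z_{t-1},\ \rho z_{t-2},\ \rho^2z_{t-3},\dots).$$

The filter formula then holds with the sum $\sum_{k\ge1}\rho^{2(k-1)}|(fz)_{t-k}|^2$. Taking $f=1$, and comparing the objectives term by term, gives

$$1\le h_t(\rho)\le S_t,\qquad h_{t+1}(\rho)\ge\rho\,h_t(\rho),\qquad h_t\le\rho^{-L}h_t(\rho).\tag{6}$$

The middle inequality says that a large value persists. A general regression has no such property.

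*Proof of the first estimate in Theorem 1.* Put

$$B=3G,\quad F=B^2,\quad \rho=B^{-1/L},\quad \sigma_t=h_t(\rho),\quad M_t=\max_{s\le t}\sigma_s.$$

By (5) and (6), $\sigma_{t+1}\le S_{t+1}\le FM_t$ for $t<T$.

*Step 1: Epochs.* Let $J=\lfloor\log_FM_T\rfloor$. For $0\le j\le J$, let $t_j$ be the first time $t\ge0$ with $M_t\ge F^j$. Then

$$F^j\le\sigma_{t_j}\le S_{t_j}<F^{j+1},\qquad S_T<F^{J+2}.\tag{7}$$

In particular, the $t_j$ increase strictly. It suffices to bound $J$, and we may assume $J>6$.

For $j<J$, set $\nu_j=\min(t_{j+1}-t_j,L)$. Call $s=t_j+i$ *marked* if $6\le j<J$ and $0\le i<\nu_j$. For such $s$, (6) and (7) give

$$\sigma_s\ge F^{j-1},\qquad |x_s(\rho)|\le S_s\le F^{j+2}.$$

Define the depth of $s$ by $d(s)=\min(s-t_{j-6},16L)$.

*Step 2: Few marked times have small depth.* We claim that, for each integer $d\ge1$,

$$\#\{s\text{ marked}:d(s)\le d\}\le2qd.\tag{8}$$

Let $N$ be the left side. Split $x_s(\rho)$ into a *head*, formed by the $qd$ coordinates containing $z_{s-1},\dots,z_{s-d}$, and a *tail*, formed by the rest, including $\delta_s$.

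If $d\ge s-t_{j-6}$, the tail has norm at most $S_{t_{j-6}}\le F^{j-5}$. If $d\ge16L$, its squared norm is at most $1+F^{-16}F^{2(j+2)}\le F^{2(j-5)}$.

Form the matrix $X$ whose $N$ rows are the vectors $x_s(\rho)/F^{j+2}$, in chronological order. Heads have norm at most $1$ and tails at most $F^{-7}$. Each row is at distance at least $F^{-3}$ from the span of the earlier rows, so $\det XX^\top\ge F^{-6N}$.

Every $N\times N$ minor of $X$ uses at least $N-qd$ tail columns. Multiply the tail columns by $F^7$, and apply the Cauchy–Binet formula and Hadamard's inequality. This gives

$$\det XX^\top\le2^NF^{-14(N-qd)}.$$

Since $F\ge2$, we obtain $14(N-qd)\le7N$, which is (8).

*Step 3: A harmonic sum.* By (8), the $i$th smallest depth is at least $\lceil i/(2q)\rceil$, and there are at most $32qL$ marked times. Thus

$$\sum_{s\text{ marked}}\frac1{d(s)}\le2q\,(1+\log(16L)).\tag{9}$$

For a lower bound, let $c_j=\sum_{l=1}^j2^{-l}\nu_{j-l}$. Then $2c_{j+1}=c_j+\nu_j$, and $\tfrac12\le c_j\le L$ for $j\ge1$. Moreover,

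$$d(t_j+i)\le16\,(\nu_{j-1}+\dots+\nu_{j-6}+i)\le1024\,(c_j+i).$$

For the first inequality, use $d(s)\le16L$ if one of these six numbers equals $L$. Otherwise their sum is $t_j-t_{j-6}$.

The marked times of epoch $j$ therefore contribute at least

$$\frac1{1024}\log\frac{c_j+\nu_j}{c_j}=\frac1{1024}\log\frac{2c_{j+1}}{c_j}$$

to (9). Summing over $6\le j<J$ yields

$$(J-6)\log2-\log(2L)\le2048\,q\,(1+\log(16L)).$$

Hence $J\le Cq\log(2L)$, and (7) gives $S_T<B^{2J+4}$. ∎

### 3.3. Noisy Hankel models in feedback

Write $\kappa=\kappa_q(L)$ and define

$$\Gamma(x)=\big(b\sqrt{2\log b}\,\big)^{\kappa+1},\qquad b=18(1+x)\sqrt{qL\kappa}.$$

Then

$$\Gamma(x)\le(2qL+x)^{C\kappa},\qquad \lim_{x\to\infty}\frac{\log\Gamma(x)}{\log x}=\kappa+1.\tag{10}$$

**Theorem 2.** *Let $g,R,W>0$, and let (1) hold with $\|v\|_T\le W$. Suppose that, for every $t\le T$, the estimates satisfy (3) and*

$$\|z\|_t\le g\,(\|e\|_t+W).\tag{11}$$

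*Then $\|e\|_T\le\Gamma(gR)\,W$.*

*Proof.* Compute $h_t,S_t,V_t$ from the rescaled signal $(R/W)z$, and now let $M_t=\max_{s\le t}h_s$. For every $\alpha$, (3) gives

$$|e_t-v_t|=|(\hat\Theta_t-\Theta)\phi_t|\le2R\,|\phi_t-H_t\alpha|+2W|\alpha|.$$

Minimizing over $\alpha$ and using (4), we obtain

$$|e_t-v_t|^2\le8W^2(h_t^2-1)\le8W^2h_t^2\log h_t^2.$$

By (4) and Hadamard's inequality, $\sum_{s\le t}\log h_s^2=\log\det V_t\le2qL\log S_t$. Hence

$$\|e-v\|_t\le4WM_t\sqrt{qL\log S_t}.\tag{12}$$

Let $\ell=\max(1,\log S_{T+1})$. By (11) and (12), condition (5) holds with horizon $T+1$ and $G=6(1+gR)\sqrt{qL\ell}$.

Take $b$ at $x=gR$ and put $\xi=\ell/\kappa$, so that $3G=b\sqrt\xi$. Theorem 1 gives $S_{T+1}\le(3G)^\kappa$, and therefore

$$\xi\le\log b+\tfrac12\log\xi\le\log b+\tfrac12\xi.$$

Thus $3G\le b\sqrt{2\log b}$. Finally, (12) and $M_T\le S_{T+1}$ give

$$\|e\|_T\le5W\sqrt{qL\ell}\,S_{T+1}\le(3G)^{\kappa+1}W.\qquad∎$$

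**Remark.** The constraint $\mathcal C$ can be replaced by exploration data. Prepend a noisy Hankel matrix of full row rank and smallest singular value $\sigma$, and use the unconstrained minimum-norm predictor. Let $W$ also bound the norm of the offline and online equation errors together. The product of $\hat\Theta_t-\Theta$ with the data matrix is an orthogonal projection of those errors, so (3) holds with $R=W/\sigma$. The conclusion becomes the nonlinear bound $\|e\|_T\le\Gamma(gW/\sigma)W$.

## 4. Stabilizing control with a learned internal model

### 4.1. Unconstrained optimization over stable operators

**Corollary 3.** *Let $P$ be stable and let $Q$ have gain at most $\gamma$. Under Assumptions 1 and 2, Algorithm 1 satisfies the following bounds for all $r$, $w$ and $T$.*

- *In case (F), $\|e\|_T\le\Gamma(\gamma R)\,(\|r\|_T+\|w\|_T)$.*
- *In case (G), $\|e\|_T\le\Gamma(gR)\,(\|r\|_T+\|a\|_\infty\|w\|_T)$, where $g=1+(1+\|P\|_\infty)\gamma$.*

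*In particular, the loop has finite $\ell_2$ gain from $(r,w)$ to $(u,y)$.*

*Proof.* We have $\|u\|_t\le\gamma(\|r\|_t+\|e\|_t)$ and $\|y\|_t\le\|P\|_\infty\|u\|_t+\|w\|_t$. Also $\|a\|_\infty\ge|a(0)|=1$. Theorem 2 therefore applies to every $W$ larger than the final factor in the stated bound. Let $W$ decrease to that factor. ∎

**Remark.** The internal model does not use $\gamma$. The gain condition applies to the whole operator $Q$, including its updates during training. For example, it holds if $Q$ is a finite impulse response filter whose coefficients an RL algorithm changes arbitrarily within a bounded set.

Under white noise, the loop also reproduces the behavior of every classical YK controller in the long run. The next estimate is of the type proved for self-tuning regulators in [21].

**Proposition 4.** *In case (F), let $w$ be i.i.d. zero-mean Gaussian, let $r$ be deterministic and bounded, and let $Q$ be a stable finite-dimensional linear time-invariant system. Let $u^*=Q(r,w)$ be the input produced with the exact model. Then $\|u-u^*\|_T\le T^{o(1)}$ almost surely.*

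*Proof.* All estimates below hold almost surely, uniformly for $t\le T$. Corollary 3 gives $\|u\|_T^2=O(T)$. With $E=\hat\Theta_t-\Theta$, optimality in (2) implies

$$\|EH_t\|_F^2\le2\big(\|E\|_F^2+\|EH_t\|_F^2\big)^{1/2}\,\Big\|V_{t-1}^{-1/2}\sum_{s<t}\phi_sw_s^\top\Big\|_F.$$

We use [17, Theorem 1]. For predictable $\phi_s$ and conditionally $\sigma$-sub-Gaussian scalars $\eta_s$, with probability at least $1-\delta$,

$$\Big|V_{t-1}^{-1/2}\sum_{s<t}\phi_s\eta_s\Big|^2\le\sigma^2\log\frac{\det V_{t-1}}{\delta^2}\quad\text{for all }t.$$

Applied to each component of $w$, this gives $\|EH_t\|=O(\sqrt{\log T})$. For large $T$, (3) therefore holds with $W=\log T$. So does (12), whose proof uses only (3).

Now compute $h_t$ and $M_t$ from $(R/W)u$. The windows of $u^*$ have norm $O(\sqrt{\log T})$, and $\|u-u^*\|_t\le\gamma\|e-w\|_t$. For large $T$ it follows that

$$h_{t+1}\le2+(\gamma R/W)\|e-w\|_t\le WM_t.$$

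With $J=\lfloor\log_WM_T\rfloor$, there are thus distinct times at which $h_t\ge W^j$, for $j=1,\dots,J$. Hence

$$J^2\log W\le\sum_{t\le T}\log h_t^2=O(\log T).$$

This gives $M_T\le T^{o(1)}$, and (12) completes the proof. ∎

### 4.2. Optimality among all internal models

The quantity $h_t$ is also a lower bound on worst-case prediction errors.

**Lemma 5.** *In (1), let $y$ be scalar. Suppose $z_t$ is a function of $y_0,\dots,y_t$, and a prediction $\hat y_t$ is a function of $y_0,\dots,y_{t-1}$. Fix times $t_0<\dots<t_k$. There exist $\Theta$ and $v$, with $\|\Theta\|\le R$ and $\sum_t v_t^2\le1$, such that*

$$|y_{t_j}-\hat y_{t_j}|\ge\frac{h_{t_j}}{\sqrt{k+1}}\qquad(0\le j\le k),$$

*where $h$ is computed from the resulting signal $Rz$.*

*Proof.* With $\omega=(v,\Theta^\top/R)$ and $x_t=(\delta_t,R\phi_t)$, we have $y_t=\langle\omega,x_t\rangle$. Start from $\omega=0$.

At time $t_j$, let $n_j$ be the unit vector along the component of $x_{t_j}$ orthogonal to all earlier $x_s$. Adding $\pm n_j/\sqrt{k+1}$ to $\omega$ leaves the earlier trajectory and $\hat y_{t_j}$ unchanged. It moves $y_{t_j}$ by $\pm h_{t_j}/\sqrt{k+1}$, so one sign produces the required error. The $n_j$ are orthonormal, so the final $\omega$ has norm $1$. ∎

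Consider case (F) with one output, $m$ inputs and $L\ge2$. An *internal model* is any deterministic rule that predicts $y_t$ from $r$ and the past inputs and outputs. It may depend on $m,L,\gamma,R$. Its residual $e$ drives $u=Q(r,e)$.

Let $\Gamma^*$ be the infimum, over internal models, of the least constant $K$ such that

$$\|e\|_T\le K(\|r\|_T+\|w\|_T)$$

for all $\|\Theta\|\le R$, all $Q$ of gain at most $\gamma$, and all $r,w,T$. Define

$$k=\max\{j\ge1:(2j)^j\le L\}\ \ \text{if }m=1,\qquad k=\lfloor m/2\rfloor\,(1+\lfloor\log_2L\rfloor)\ \ \text{if }m\ge2.$$

**Theorem 6.** *If $\gamma R\ge9\sqrt{k+1}$, then*

$$\frac1{3\sqrt{k+1}}\Big(\frac{\gamma R}{3\sqrt{k+1}}\Big)^k\le\Gamma^*\le\Gamma(\gamma R).\tag{13}$$

*Consequently:*

*(a) If $\gamma R\ge(5mL)^2$, then $(\gamma R)^{k/5}\le\Gamma^*\le(\gamma R)^{Ck}$.*

*(b) For $m=1$, the lower and upper limits of $\log\Gamma^*/\log\gamma$ as $\gamma\to\infty$ are both $(1+o(1))\log L/\log\log L$ as $L\to\infty$.*

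*Algorithm 1 attains these upper bounds.*

The proof is in Appendix B.

## 5. Adaptive control of unstable plants

Consider the scalar plant

$$y_t=\theta_1y_{t-1}+\dots+\theta_ny_{t-n}+u_{t-1}+v_t,\qquad|\theta|\le R.$$

For $R>1$, all $n$ of its poles may be unstable. Let $\Gamma^{\rm ad}(n,R)$ be the infimum, over deterministic feedback laws $u_t=K_t(y_0,\dots,y_t)$, of the worst-case $\ell_2$ gain from $v$ to $y$. Laws that inject probing signals are allowed.

This is (1) with $L=n$, $z=y$ and output $y_t-u_{t-1}$. The least-squares self-tuning regulator is $u_{t-1}=-\hat\Theta_t\phi_t$, with $\mathcal C$ the ball of radius $R$.

**Theorem 7.** *For all $n$ and $R$, this regulator has gain at most $\Gamma(R)\le(2n+R)^{C\kappa_1(n)}$. Moreover, both*

$$\liminf_{R\to\infty}\frac{\log\Gamma^{\rm ad}(n,R)}{\log R}\qquad\text{and}\qquad\limsup_{R\to\infty}\frac{\log\Gamma^{\rm ad}(n,R)}{\log R}$$

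*equal $(1+o(1))\log n/\log\log n$ as $n\to\infty$.*

*Proof.* The regulator makes $z=y=e$, so Theorem 2 applies with $g=1$. Together with (10), this gives the upper bounds. The lower bound is proved in Appendix B. ∎

## 6. Discussion and conclusions

### 6.1. Extensions and limitations

Theorem 2 involves the plant only through (1) and (11). If an unstable multivariable plant has an internally stabilizing linear controller $K_0$, then $u=K_0y+Q(r,e)$ satisfies (11) for some finite $g$. The finite-gain conclusion of Corollary 3 therefore extends to this arrangement.

The constants in Theorem 1 are large, so the results describe scaling and are not numerical design certificates. For several inputs, the exponent is determined only up to a constant factor. Theorem 6 concerns case (F) and uses a time-varying linear $Q$. We do not claim that the exponent $O(\log L)$ obtained for scalar plants in case (G) is sharp.

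### 6.2. Conclusion

A fixed, inexact internal model is unsafe for some stable YK parameter. A Hankel model updated by constrained least squares is safe for all of them. Its worst-case gain is governed by the number of time scales in the impulse response, which is much smaller than the number of unknown coefficients. Finding the sharp constant for several inputs remains open.

## Appendix A. Further details on scalar Hankel matrices

We prove the second estimate in Theorem 1. Let $q=1$, $B=3G$ and $\bar h_t=h_t(1)$, with $\bar h_t=S_t=1$ for $t\le0$. By (6), $\bar h_t$ is nondecreasing and dominates $h_t$. Thus (5) implies

$$S_t\le G\bar h_t,\qquad S_t\le GS_{t-1}\qquad(t\le T).\tag{14}$$

**Lemma 8.** *Let $\mu_1,\dots,\mu_d\ge0$, and put $\mu_k=0$ for $k>d$. For every scalar signal,*

$$\prod_{i=1}^d\bar h_{t+i}^2\le\prod_{k=1}^d\frac{S_{t-k+1}^2+\mu_k}{\bar h_{t-k+1}^2}\ \prod_{i=1}^d\Big(1+\sum_{k\ge1}\frac{z_{t+i-k}^2}{1+\mu_k}\Big).$$

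*Proof.* Let $\bar V_t$ be the matrix $V_t$ at infinite depth. It differs from the identity in a finite block, and $\bar h_t^2=\det\bar V_t/\det\bar V_{t-1}$.

Let $D=\operatorname{diag}(\mu_k)$. We have $\det\bar V_{t+d}\le\det(\bar V_{t+d}+D)$. Add the last $d$ windows one at a time, using $\bar V_s+D\succeq I+D$. This bounds the right side by $\det(\bar V_t+D)$ times the last product in the statement.

The $k$th diagonal entry of $\bar V_t$ is $S_{t-k+1}^2$. Deleting its first $d$ rows and columns leaves exactly $\bar V_{t-d}$. The Hadamard–Fischer inequality gives

$$\det(\bar V_t+D)\le\det\bar V_{t-d}\prod_{k=1}^d(S_{t-k+1}^2+\mu_k).$$

Divide by $\det\bar V_t=\det\bar V_{t-d}\prod_{k=1}^d\bar h_{t-k+1}^2$. ∎

Fix integers $A\ge2$ and $K\ge3$, and put

$$N=AK,\qquad \Lambda=B^3,\qquad \lambda(t)=\log_BS_t,\qquad c=\frac{K+1}{K-1}\le2.$$

We may assume $\lambda(T)\ge6N$, since (17) below is otherwise immediate. Let $\tau$ be the last time with $\lambda(\tau)<3N$.

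**Lemma 9.** *If $t\le t'\le T$, $\lambda(t)\ge6N$ and $t'-t\le A(t-\tau)$, then $\lambda(t')\le\lambda(t)+c$.*

*Proof.* Suppose $t'$ is the first violation, and let $n=t-\tau$. By (14), $S_{t'}\le\Lambda S_t$. Replace $z_s$ by zero for $s\ge t'$. This leaves $\bar h_s$ and $S_s$ unchanged for $s\le t'$, and ensures $S_{t+Nn}\le\Lambda S_t$.

Divide $\{1,\dots,Nn\}$ into $N$ consecutive blocks of length $n$. Apply Lemma 8 with $d=Nn$ and $\mu_k=\Lambda^{2(N-l+1)}$ on block $l$.

Consider the product over $k$. On block $1$ we have $t-k+1>\tau$, so $\mu_k\le S_{t-k+1}^2$. Each factor there is at most $2G^2$ by (14). On block $l\ge2$, each factor is at most $G^2+\mu_k\le2\Lambda^{2(N-l+1)}$.

In the last product, take $i$ in block $l$ and split the sum according to $s=t+i-k$.

- The terms with $s<\tau$, together with the constant $1$, total at most $S_\tau^2\le S_t^2\Lambda^{-2N}$.
- If $\tau\le s<t$, then $k\le i+n$. These terms total at most $S_t^2\Lambda^{-2(N-l)}$.
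- If $s\ge t$, then $k\le i$. These terms total at most $\Lambda^2S_t^2\Lambda^{-2(N-l+1)}$.

The factor is therefore at most $3S_t^2\Lambda^{-2(N-l)}$. Since $\sum_{l=2}^N(N-l+1)=\sum_{l=1}^N(N-l)$, the powers of $\Lambda$ cancel:

$$\prod_{i=1}^{Nn}\bar h_{t+i}^2\le G^{2n}(6S_t^2)^{Nn}.\tag{15}$$

On the other hand, every $\bar h_{t+i}$ is at least $S_t/G$. Those with $i>An$, a fraction $1-1/K$ of the total, are at least $S_{t'}/G$. Comparing with (15) gives

$$(S_{t'}/S_t)^{1-1/K}\le\sqrt6\,G^{1+1/N}\le B^{1+1/K}.$$

Thus $\lambda(t')\le\lambda(t)+c$, a contradiction. ∎

*Completion of the proof of Theorem 1.* Let $s_0$ be the first time with $\lambda(s_0)\ge6N$, so that $\lambda(s_0)\le6N+1$. Put

$$i_*=\Big\lceil\frac{\log L}{\log(A+1)}\Big\rceil,\qquad t^*=\tau+(A+1)^{i_*}(s_0-\tau).$$

Repeated use of Lemma 9 gives

$$\lambda(\min(T,t^*))\le6N+1+c\,i_*.\tag{16}$$

Suppose $T>t^*$. Use the epochs of Section 3.2, and let $j_0$ be the least integer with $2j_0>\lambda(t^*)$. Note that $j_0\ge6$.

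For $j_0\le j\le J-2$, (7) gives $t_j>t^*$ and $\lambda(t_{j+2})-\lambda(t_j)>2$. Lemma 9 then forces

$$t_{j+2}-t_j>A(t_j-\tau)\ge2L.$$

Hence $\nu_j=L$ or $\nu_{j+1}=L$. There are at most $32L$ marked times, so at most $32$ disjoint pairs of this kind exist. Therefore $J\le j_0+65$, and $\lambda(T)\le2J+4\le\lambda(t^*)+136$.

Together with (16), this shows that in all cases

$$\lambda(T)\le\frac{K+1}{K-1}\Big\lceil\frac{\log L}{\log(A+1)}\Big\rceil+6AK+137.\tag{17}$$

For large $L$, choose $K=\lceil\log\log L\rceil$ and $A=\lceil\log L/(\log\log L)^3\rceil$. The right side is $(1+o(1))\log L/\log\log L$, independently of $G$, $T$ and $z$. ∎

## Appendix B. Further details on the lower bounds

### B.1. Proof of Theorem 6

The upper bound in (13) is Corollary 3. Put $G=\gamma R/(3\sqrt{k+1})\ge3$. We construct a signal $z$ and times $0=t_0<\dots<t_k$ such that, with $h$ computed from $z$,

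$$\Big(\sum_{t_j\le s<t_{j+1}}|z_s|^2\Big)^{1/2}\le3G\,h_{t_j}\quad(j<k),\qquad h_{t_k}\ge G^k/3.\tag{18}$$

The signal vanishes from time $t_k$ onward.

*Reduction to (18).* Fix an internal model, take $r=0$ and $u=z/R$, and apply Lemma 5. Let $u^{(j)}$ be the restriction of $u$ to $[t_j,t_{j+1})$. By (18), its norm is at most $\gamma|e_{t_j}|$. Define

$$Q(r',e')=\sum_{j<k}\frac{e'_{t_j}}{e_{t_j}}\,u^{(j)}.$$

This operator is linear and causal. Its gain is at most $\gamma$ because the $u^{(j)}$ have disjoint supports. By causality, its closed loop reproduces the constructed trajectory. Since $|e_{t_k}|\ge G^k/(3\sqrt{k+1})$ and the noise has norm at most $1$, (13) follows.

To verify (18), we use the following observation. For any row polynomial $\vartheta=\sum_{l=1}^L\vartheta_l\zeta^l$,

$$|(\vartheta z)_t|\le h_t\Big(|\vartheta|^2+\sum_{s<t}(\vartheta z)_s^2\Big)^{1/2}.\tag{19}$$

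Indeed, the vector $\big(-\sum_{s<t}(\vartheta z)_s\delta_s,\ \vartheta\big)$ is orthogonal to $x_0,\dots,x_{t-1}$, and its inner product with $x_t$ is $(\vartheta z)_t$.

*One input.* Let $t_j=2j\,t_{j-1}+1$. By induction, $t_j\le(2j)^j\le L$ for $1\le j\le k$. Set

$$z=\sum_{j<k}G^{j+1}\zeta^{t_j}.$$

It suffices to show $h_{t_j}\ge G^j/3$, which is clear for $j=0$.

For $j\ge1$, the part of $z$ before $t_j$ is $Z=G^j\zeta^{t_{j-1}}(1+E)$. The Laurent polynomial $E$ contains only powers between $-t_{j-1}$ and $-1$. The absolute values of its coefficients sum to at most

$$\frac1{G-1}\le\min\big(\tfrac12,G^{-1/2}\big).$$

Take

$$\vartheta=\zeta^{t_j-t_{j-1}}\sum_{l=0}^{2j-1}(-E)^l.$$

Its powers lie in $[1,t_j]$, and $|\vartheta|\le2$. Moreover, $\vartheta Z=G^j\zeta^{t_j}(1-E^{2j})$. The coefficient at $t_j$ is $G^j$, and the earlier coefficients have total norm at most $1$. By (19), $h_{t_j}\ge G^j/\sqrt5$.

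*Several inputs.* Use $\lfloor m/2\rfloor$ pairs of channels in succession. Suppose a fresh pair starts at a time $s$ with $h_s\ge c$. For the first pair, $s=0$ and $c=1$.

For a pair of polynomials $U_i=(U_i^1,U_i^2)$ of degree less than $2^i$, define

$$U_i^\sharp(\zeta)=\zeta^{2^i-1}\big(-U_i^2(1/\zeta),\ U_i^1(1/\zeta)\big).$$

Let

$$U_0=(3Gc,0),\qquad U_{i+1}=U_i+3G\,\zeta^{2^i}U_i^\sharp.$$

On the unit circle, $U_i$ and $U_i^\sharp$ are orthogonal and have equal length. Hence $|U_i|$ is constant there, with value $c_i=3Gc\,(1+9G^2)^{i/2}$.

With $\ell=\lfloor\log_2L\rfloor$, play $\zeta^sU_\ell$ on this pair. For $i\le\ell$, take $\vartheta=\zeta^{2^i}U_i(1/\zeta)/c_i$ on these two channels and zero on the others. Then $|\vartheta|=1$ and $\vartheta\cdot U_i=c_i\zeta^{2^i}$. By (19), $h_{s+2^i}\ge c_i$.

The initial block has norm $3Gc$. For $i<\ell$, the block on $[s+2^i,s+2^{i+1})$ has norm $3Gc_i$. We may therefore take $s+1,s+2,s+4,\dots,s+2^\ell$ as the next $\ell+1$ times in (18), and start the next pair at $s+2^\ell$. Each pair multiplies $c$ by at least $(3G)^{\ell+1}$. Thus $h_{t_k}\ge(3G)^k$, which proves (18).

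*Consequences.* For (a), note that $3\sqrt{k+1}\le3\sqrt{2mL}\le(\gamma R)^{2/5}$ and $\kappa_m(L)\le Ck$, and use (10). For (b), both limits lie between $k$ and $\kappa_1(L)+1$, and $k\sim\log L/\log\log L$. ∎

### B.2. Proof of the lower bound in Theorem 7

The controller now influences $z$, so we need an estimate valid for every signal.

**Lemma 10.** *Let $q=1$, $L=n$, $J\ge1$, $R\ge(2n)^{n^3}$ and $0\le t<t'\le n$. If $|z_s|\le R^J$ for all $s<t'$, then*

$$h_{t'}\ge\tfrac12R^{-2Jt/t'}|z_t|.$$

*Proof.* Assume $z_t\ne0$. Put $a_l=\log_R|z_l|$ for those $l<t'$ with $z_l\ne0$.

For each pair of indices, the numbers $a_l-\beta l$ differ by less than $n^{-3}$ only for $\beta$ in an interval of length at most $2n^{-3}$. These intervals have total length less than $1/n$. We can therefore choose $\beta\in[J/t',2J/t']$ outside all of them. Let $k$ maximize $a_l-\beta l$.

The matrix $M=(z_{k+i-l})_{i,l=1}^{t'-k}$ is a submatrix of $[\phi_1\ \cdots\ \phi_{t'}]^\top$. Multiplying its $(i,l)$ entry by $R^{-\beta(i-l)}$ is a similarity transformation. The result is $z_k(I+E)$, where the entries of $E$ have modulus at most $R^{-1/n^3}\le1/(2n)$. Thus $\|E\|\le\frac12$ and

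$$|\det M|\ge(|z_k|/2)^{t'-k}.$$

For $s\le n$ we have $h_s=h_s(1)$, which is nondecreasing. By (4) and the Cauchy–Binet formula,

$$h_{t'}^{2t'}\ge\det V_{t'}\ge(\det M)^2.$$

Since $a_k\le J$, it follows that

$$\log_R(2h_{t'})\ge(1-k/t')a_k\ge a_k-\beta k\ge a_t-\beta t\ge a_t-2Jt/t'.\qquad∎$$

For large $n$, put $A=\lceil\log n\rceil$ and $J=\lfloor\log n/\log A\rfloor$. Let $t_0=0$ and $t_j=A^j\le n$ for $1\le j\le J$.

Fix any feedback law. Regard $-u_{t-1}$ as a prediction of the output $y_t-u_{t-1}$, so that the prediction error is $y_t$. The histories of $y_t$ and of $y_t-u_{t-1}$ determine each other. Lemma 5 therefore provides an admissible plant and a disturbance of norm at most $1$ for which the signal $z=Ry$ satisfies

$$|z_{t_j}|\ge\frac{R\,h_{t_j}}{\sqrt{J+1}}\qquad(0\le j\le J).$$

If $|z_s|>R^J$ for some $s\le n$, the gain is at least $R^{J-1}$. Otherwise, for $R\ge(2n)^{n^3}$, Lemma 10 gives

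$$|z_{t_{j+1}}|\ge\frac{R^{1-2J/A}}{2\sqrt{J+1}}\,|z_{t_j}|.$$

Since $h_0=1$, the gain is then at least $c(n)R^{J(1-2J/A)}$, where $c(n)>0$ depends only on $n$. Hence

$$\liminf_{R\to\infty}\frac{\log\Gamma^{\rm ad}(n,R)}{\log R}\ge\min\{J-1,\ J(1-2J/A)\}.$$

As $n\to\infty$, we have $J/A\to0$ and $J\sim\log n/\log\log n$. ∎
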